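# The Limits of Lattice Reduction on Large Gaussian Matrices: V-BLAST Attains the Optimal Babai Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integer least-squares solver may preprocess its matrix with any unimodular transformation, whereas V-BLAST only permutes the columns. We show that for large real or complex matrices with i.i.d. Gaussian entries, the extra freedom is worth very little. We bound the product of the last $k$ diagonal elements of the $R$ factor, with high probability, for all $k$ and all bases of the lattice simultaneously. V-BLAST attains the bound up to a factor $1-o(1)$ per element, with one exception. When $k$ is of order $\log n$ and the matrix has $n$ columns and $n+O(\log n)$ rows, we prove only a constant factor per element. It follows that the Babai point of V-BLAST has a sharp noise threshold, and that no basis chosen from the matrix improves this threshold to leading order. For real square matrices and Gaussian noise of fixed standard deviation $\sigma$, the unpruned Schnorr–Euchner search visits $\exp(\Theta(\sigma\sqrt n))$ nodes with V-BLAST, and $\exp(\Omega(\sigma\sqrt n))$ nodes with any such basis. We also prove a limit on lattice reduction for randomly rotated matrices of bounded condition number. The main tool is a covering lemma for sublattices of $\mathbb Z^n$, based on the reverse Minkowski theorem.

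## 1. Introduction

Multiple-antenna receivers and satellite positioning systems recover an integer vector $x$ from a noisy observation $b=Ax+\xi$, where $A$ is $m$-by-$n$ with $m\ge n$. The standard solvers work with a factorization $A=QR$. Back substitution with rounding produces the Babai point, and the Schnorr–Euchner (SE) search produces an exact minimizer of $\|Ax-b\|$. Both benefit from large elements at the bottom of the diagonal of $R$.

To obtain such a diagonal, one replaces $A$ by another basis $AZ$ of the same lattice. Lattice reductions such as LLL, BKZ and Korkine–Zolotarev search the infinite group of unimodular matrices $Z$. V-BLAST [1, 2] uses only permutations. Pelleg, Avron and Toledo [3] recently designed fast algorithms for V-BLAST. They tested them on square Gaussian matrices of dimension up to 2000, with $x$ ranging over all of $\mathbb Z^n$. In that setting every unimodular transformation is admissible. How much does such a solver lose by using V-BLAST instead of the best basis?

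This paper answers the question for i.i.d. Gaussian matrices as $n\to\infty$, with no limit on the time spent finding the basis. We show the following.

- No basis improves the geometric mean of the last $k$ diagonal elements by more than a factor $1+o(1)$ over V-BLAST. The one possible exception is the range $k\asymp\log n$, $m-n=O(\log n)$, where we bound the improvement by an absolute constant.
- Under Gaussian noise, V-BLAST and the best basis chosen from $A$ have the same sharp threshold for the success of the Babai point. For square matrices the threshold variance is $(1+o(1))\log n/(4\log\log n)$. Without reordering, the Babai point of a square matrix fails with probability bounded away from zero at every fixed noise level.
- For real square matrices and fixed noise, the logarithm of the cost of the unpruned SE search with V-BLAST is within a factor $2.2$ of the best achievable by a basis chosen from $A$.

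The difficulty is to control all bases at once. For the last diagonal element alone, a union bound over integer vectors suffices. For $k$ elements one must control all sublattices of rank $k$. Already in $\mathbb Z^{k+1}$ there are $e^{\Omega(k^2)}$ of them with covolume at most $2^k$, namely those orthogonal to a primitive vector of norm at most $2^k$. This is too many for a union bound with vanishing error per dimension. We show that the sublattices that can be extremal lie in a much smaller family of slightly larger subspaces.

Section 2 gives background, and Section 3 states the results. Section 4 proves the covering lemma, and Section 5 uses it to bound all bases. Section 6 analyzes V-BLAST, and Section 7 analyzes the two solvers. Section 8 treats randomly rotated matrices, and Section 9 concludes. One technical proof is deferred to Appendix A.

## 2. Background

### 2.1. Bases and Their Diagonals

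We treat the real and complex cases together. The triple $(\mathbb F,\mathbb O,\beta)$ is either $(\mathbb R,\mathbb Z,1)$ or $(\mathbb C,\mathbb Z[i],2)$. A matrix is *unimodular* if it belongs to $GL_n(\mathbb O)$. For $A=QR$ we number the diagonal from the bottom:
$$r_t(A)=|R_{n-t+1,n-t+1}|,\qquad D_k(A)=\prod_{t\le k}r_t(A)^2 .$$
V-BLAST builds a permutation $P$ by maximizing $r_1$, then $r_2$, and so on. The only property of it that we use is that it maximizes $\min_t r_t(AP)$ over all permutations [1].

Let $W=A^*A$. For a lattice $\Lambda\subseteq\mathbb O^n$ with basis matrix $Y$, define
$$\Delta(\Lambda)=\det(Y^*Y),\qquad D(\Lambda)=1/\det(Y^*W^{-1}Y).$$
Both equal $1$ for the zero lattice, and $\Delta(\Lambda)\ge1$ always. The lattice is *primitive* if it contains every point of $\mathbb O^n$ in its span. Comparing the trailing $k$-by-$k$ blocks in $Z^{-1}W^{-1}Z^{-*}=R^{-1}R^{-*}$, where $AZ=QR$, gives
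$$D_k(AZ)=D(\Lambda), \tag{1}$$
where $\Lambda$ is the primitive lattice generated by the last $k$ columns of $Z^{-*}$. Maximizing $D_k$ is therefore the densest sublattice problem in the dual lattice.

### 2.2. Gaussian Matrices

Unless stated otherwise, $A$ has i.i.d. standard Gaussian entries in $\mathbb F$, with $\mathbb E|A_{ij}|^2=1$. The excess $\nu=m-n\ge0$ may depend on $n$ arbitrarily. "With high probability" (w.h.p.) means with probability tending to $1$ as $n\to\infty$. Logarithms are natural.

Let $X_d$ have the law $\chi^2_{\beta d}/\beta$. For a fixed permutation, the $r_t^2$ are independent with laws $X_{\nu+t}$. Put
$$h(d,x)=x-d-d\log(x/d).$$
Chernoff's inequality bounds the tail of $X_d$ beyond $x$, on either side of $d$, by $e^{-\beta h(d,x)/2}$. Direct substitution gives
$$h(d,sx)\ge h(d,x)+(s-1-\log s)x\qquad(x\ge d,\ s\ge1). \tag{2}$$
For $s=1+\varepsilon\le2$, the last coefficient is at least $\varepsilon^2/4$.

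Let $L=(2/\beta)\log n$. Let $\rho(d)$ be the solution $x>d$ of $h(d,x)=L$, and write $\rho_t=\rho(\nu+t)$. The sequence $\rho_t$ increases, and
$$d+L\le\rho(d)\le d+L+\sqrt{2dL}\le2(d+L),\qquad \sqrt{\rho_t}\le\sqrt{\rho_1}+\sqrt t. \tag{3}$$
The first two inequalities follow from $h(d,x)\le x-d$ and from $e^s\ge1+s+s^2/2$ with $s=\sqrt{2L/d}$. For the last one, put $u=\rho(d)/d$. Then $0<\rho'(d)=u\log u/(u-1)\le\sqrt u$, so $\sqrt{\rho(d)}-\sqrt d$ is nonincreasing.

### 2.3. Tools from the Geometry of Numbers

For a real lattice $\mathcal L$, let $\Delta(\mathcal L)$ be its Gram determinant and let $\Theta_{\mathcal L}(\lambda)=\sum_{z\in\mathcal L}e^{-\lambda\|z\|^2}$. We write $\theta=\Theta_{\mathbb Z}$. At most $e^{\lambda\ell}\Theta_{\mathcal L}(\lambda)$ points of $\mathcal L$ have squared norm at most $\ell$. If $\Gamma$ is primitive in $\mathcal L$, then $\mathcal L/\Gamma$ is the projection of $\mathcal L$ onto $\Gamma^\perp$, and $\Delta(\mathcal L/\Gamma)=\Delta(\mathcal L)/\Delta(\Gamma)$. We use four known facts.

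- **(G1)** *Minkowski's theorem.* A lattice of rank $j$ has a nonzero vector of squared norm at most $j\Delta^{1/j}$.
- **(G2)** *Submodularity* [4]. Sublattices of $\mathbb Z^p$ satisfy $\Delta(\Gamma\cap\Gamma')\Delta(\Gamma+\Gamma')\le\Delta(\Gamma)\Delta(\Gamma')$.
- **(G3)** *Poisson summation.* If $\mathcal L$ has rank at most $p$, then $\lambda^{p/2}\Theta_{\mathcal L}(\lambda)$ is nondecreasing. For real $c$, $\sum_{j\in\mathbb Z}e^{-\lambda(j-c)^2}\le\theta(\lambda)=\sqrt{\pi/\lambda}\,\theta(\pi^2/\lambda)$.
- **(G4)** *The reverse Minkowski theorem* of Regev and Stephens-Davidowitz [5]. If $\mathcal L$ has rank at most $p$ and all its sublattices have $\Delta\ge1$, then $\Theta_{\mathcal L}\big(100\pi(\log p+2)^2\big)\le3/2$.

### 2.4. Earlier Comparisons of Ordering and Reduction

Most comparisons fix the dimension and let the noise vanish. In that regime lattice reduction is clearly better. LLL attains full receive diversity [6], whereas V-BLAST ordering does not increase diversity [7]. These results concern rare, nearly singular matrices, so they are consistent with ours. Loyka and Gagnon [8] found an $n$-fold gain in signal-to-noise ratio at the first V-BLAST step, and concluded from their approximations that the block error rate vanishes as $n$ grows. Ling [9] bounded the worst-case loss of reduced bases by functions of the dimension. Ordentlich, Erez and Nazer [10] showed that Korkine–Zolotarev reduction is optimal for successive integer forcing.

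Some limits on reduction are known. In fixed dimension, it does not improve the tail exponent of the cost of sphere decoding [11]. Laarhoven [12] proved a lower bound over all bases for enumeration in a different model of random lattices, where the exponent has order $n\log n$. Li [13] determined the limiting diagonal of a randomly rotated, well-conditioned matrix in its given basis. He also observed that LLL barely improves the matrices that arise in neural-network quantization. We know of no earlier result that determines the best possible diagonal over all bases of a large Gaussian matrix.

## 3. A Comparison of V-BLAST with All Bases

Throughout this section $0<\varepsilon<1$ is fixed. The main theorem limits every basis at once.

**Theorem 1.** *With high probability, every unimodular $Z$ and every $1\le k\le n$ satisfy*
$$D_k(AZ)\le(1+\varepsilon)^k\rho_1\cdots\rho_k .$$

Outside one range of $k$, V-BLAST shows that this bound is tight.

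**Theorem 2.** *There are an absolute constant $c>0$ and a constant $K=K(\varepsilon)$ such that w.h.p. the V-BLAST permutation $P$ satisfies the following for every unimodular $Z$.*

*(a) $\min_t r_t(AP)\ge(1-\varepsilon)\min_t r_t(AZ)$.*

*(b) $D_k(AP)\ge(1-\varepsilon)^kD_k(AZ)$ whenever $k\le L/K$ or $\nu+k\ge KL$.*

*(c) $D_k(AP)\ge c^kD_k(AZ)$ for all $k$.*

In the next two theorems $b=Ax+\xi$, and the solver searches all of $\mathbb O^n$. The noise is independent of $A$ and has i.i.d. Gaussian entries with $\mathbb E|\xi_i|^2=\sigma^2$. A *reduction* is any rule that selects a unimodular $Z$ from $A$, without seeing $b$.

**Theorem 3.** *Let*
$$\sigma_*^2=\frac{\beta\rho_1}{8\log\min(\rho_1,n)} .$$
*If $\sigma^2\le(1-\varepsilon)\sigma_*^2$, the Babai point of V-BLAST recovers $x$ w.h.p. If $\sigma^2\ge(1+\varepsilon)\sigma_*^2$, then for every reduction the Babai point is wrong w.h.p.*

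**Theorem 4.** *Let $A$ be real and square, and fix $\sigma>0$. For every reduction, the unpruned SE search visits at least $\exp(1.25\,\sigma\sqrt n)$ nodes w.h.p. With V-BLAST it visits at most $\exp(2.7\,\sigma\sqrt n)$ nodes w.h.p.*

Thus a polynomial iteration limit, such as the $25n^2$ used in [3], is eventually exceeded under every reduction.

The proofs of Theorems 2–4 apply to any permutation whose smallest diagonal element is within a factor $1-o(1)$ of that of V-BLAST. By [3, Lemma 3], this covers the randomized algorithm of [3] when its sketch is large enough that its error and failure parameters tend to zero.

The method also applies beyond Gaussian matrices.

**Theorem 5.** *Fix $\kappa\ge1$. Suppose that $A^*A=O^*\Sigma O$, where $O$ is Haar orthogonal or unitary and $\Sigma$ is deterministic with $I\preceq\Sigma\preceq\kappa I$. With high probability, uniformly in $\Sigma$, all unimodular $Z$ and all $k$ satisfy*
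$$D_k(AZ)\le e^{\varepsilon n}D_k(A),\qquad \sum_t r_t(AZ)^2\ge(1-\varepsilon)\sum_t r_t(A)^2 .$$

The sum is proportional to the mean squared error of Babai rounding for a target that is uniform modulo the lattice. This is the quantity studied in [13]. By scaling and conditioning on the spectrum, the theorem covers regularized Gram matrices $H^*H+\lambda^2I$ with $H$ an $m$-by-$n$ Gaussian matrix and $\lambda^2=\Omega(m)$.

## 4. Covering Sublattices by Few Subspaces

Call a primitive lattice $\Lambda\subseteq\mathbb O^p$ *$C$-balanced* if every sublattice $\Gamma\subset\Lambda$ of corank $j\ge1$ satisfies
$$\Delta(\Lambda)/\Delta(\Gamma)\le(Cp/j)^j .$$
We read the right-hand side as $1$ when $j=0$.

**Lemma 6.** *For every $C\ge e$ and $\eta>0$ there is a $k_0$ with the following property. For all $p\ge k\ge k_0$ there is a family of at most $e^{\eta kp}$ subspaces of $\mathbb F^p$, each of dimension at most $(1+\eta)k$, such that every $C$-balanced lattice of rank $k$ lies in one of them.*

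We enlarge the lattice slightly and encode it by a sequence of vectors, almost all of which are cheap to describe. The enlargement is modeled on the canonical filtration of Stuhler and Grayson [4]. The encoding is in the spirit of the container method of Kleitman and Winston [14].

*Proof.* We begin with the real case. Asymptotic notation refers to $k\to\infty$, uniformly in $p\ge k$. Let $a=(\log k)^{1/3}$. Call $p$ *narrow* if $p\le k\log^2k$, and *wide* otherwise.

*Step 1: closures.* For wide $p$, let $\overline\Gamma$ be the set of integer points in the span of $\Gamma$, and call every primitive lattice *closed*.

For narrow $p$, let $\Phi(\Gamma)=\log\Delta(\Gamma)+a\operatorname{rank}\Gamma$. This function is submodular by (G2). Let $\overline\Gamma$ be a minimizer of $\Phi$, of least rank, among the lattices between $\Gamma$ and $\mathbb Z^p$; fix one such choice for each $\Gamma$. Call a lattice *closed* if no larger sublattice of $\mathbb Z^p$ has smaller $\Phi$. Closed lattices are primitive. Both $\overline\Gamma$ and the zero lattice are closed.

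If $\Gamma\subseteq M$ and $M$ is closed, then $\overline\Gamma\subseteq M$. This is clear for wide $p$. For narrow $p$,
$$\Phi(\overline\Gamma\cap M)\le\Phi(\overline\Gamma)+\Phi(M)-\Phi(\overline\Gamma+M)\le\Phi(\overline\Gamma).$$
Minimality of the rank and primitivity then give $\overline\Gamma\cap M=\overline\Gamma$.

Let $\Lambda$ be $C$-balanced of rank $k$, and put $M=\overline\Lambda$. We claim that $M$ is $C$-balanced and has rank $q=(1+o(1))k$. For wide $p$ we have $M=\Lambda$. For narrow $p$, the rank bound follows from
$$aq\le\Phi(M)\le\Phi(\Lambda)\le ak+k\log(C\log^2k).$$
Let $\Gamma\subset M$ have corank $j$. Since $\Phi(M)\le\Phi(\Lambda+\Gamma)$ and $\operatorname{rank}(\Lambda+\Gamma)\le q$, we have $\Delta(M)\le\Delta(\Lambda+\Gamma)$. The corank $j'$ of $\Lambda\cap\Gamma$ in $\Lambda$ is at most $j$. By (G2) and $C\ge e$,
$$\frac{\Delta(M)}{\Delta(\Gamma)}\le\frac{\Delta(\Lambda)}{\Delta(\Lambda\cap\Gamma)}\le\Big(\frac{Cp}{j'}\Big)^{j'}\le\Big(\frac{Cp}{j}\Big)^{j}.$$
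This proves the claim. It remains to show that only $e^{o(kp)}$ lattices $M$ arise; their spans are the required family.

*Step 2: the encoding.* Start with $\Gamma_0=0$. While $\Gamma_s\ne M$, let $z_s$ be a shortest nonzero vector of $M/\Gamma_s$. Let $\Gamma_{s+1}$ be the closure of the lattice generated by $\Gamma_s$ and a preimage of $z_s$ in $\mathbb Z^p$.

By Step 1 the chain stays inside $M$, so it reaches $M$ in at most $q$ steps. The vectors $z_s\in\mathbb Z^p/\Gamma_s$ determine the chain. Since $M$ is balanced, (G1) gives $\|z_s\|^2\le Cp$.

*Step 3: few steps are long.* Let $H=e^{3a}$. Call step $s$ *long* if $\|z_s\|^2>p/H$, and *short* otherwise. Suppose that the long steps are $s_1<\dots<s_N$ with $N\ge1$, and set $\Gamma_{s_{N+1}}=M$. Let $j_i$ be the rank of $\Gamma_{s_{i+1}}/\Gamma_{s_i}$, and let $J=\sum_i j_i\le q$.

The $i$th quotient is a sublattice of $M/\Gamma_{s_i}$, so its nonzero vectors have squared norm greater than $p/H$. By (G1) and balance,
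$$\prod_i\Big(\frac p{Hj_i}\Big)^{j_i}\le\frac{\Delta(M)}{\Delta(\Gamma_{s_1})}\le\Big(\frac{Cp}J\Big)^J .$$
Hence $\sum_i j_i\log(eJ/j_i)\le J\log(eCH)$. Each term on the left is at least $\log(eJ)$, and $J/\log(eJ)$ is nondecreasing. Therefore
$$N\le\frac{q\log(eCH)}{\log(eq)}=O\Big(\frac{ak}{\log k}\Big). \tag{4}$$

*Step 4: each step has few options.* We claim that every $\mathcal L=\mathbb Z^p/\Gamma_s$ that occurs satisfies
$$\Theta_{\mathcal L}(e^{2a})=e^{o(p)}. \tag{5}$$

Let $p$ be narrow. Since $\Gamma_s$ is closed, every rank-$j$ sublattice of $\mathcal L$ has $\Delta\ge e^{-aj}$. Thus (G4) applies to $e^{a/2}\mathcal L$. For large $k$ we have $100\pi(\log p+2)^2\le e^a$, so the left side of (5) is at most $3/2$.

Let $p$ be wide. Then $\Gamma_s$ has rank $s\le k$, and $\Delta(\Gamma_s)\le(Cp)^k$. By (G3), $\sum_{z\in\mathbb Z^p}e^{-\lambda\|z-v\|^2}\le\theta(\lambda)^p$ for every $v$. Integrating over $v$ in a fundamental domain of $\Gamma_s$ within its span gives
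$$(\pi/\lambda)^{s/2}\,\Theta_{\mathcal L}(\lambda)\le\Delta(\Gamma_s)^{1/2}\theta(\lambda)^p .$$
Take $\lambda=e^{2a}$. Since $k\log p=o(p)$, $ak=o(p)$ and $\theta(e^{2a})\to1$, we obtain (5).

By (5), a short step has at most $\exp(e^{2a}p/H)\,\Theta_{\mathcal L}(e^{2a})=e^{o(p)}$ options. By (G3), a long step has at most
$$e^{Cp}\Theta_{\mathcal L}(1)\le e^{Cp+ap}\Theta_{\mathcal L}(e^{2a})=e^{O(ap)}$$
options. There are at most $2^{q+1}$ patterns of long and short steps. By (4), the logarithm of the number of chains is at most
$$O(k)+o(kp)+O(a^2kp/\log k)=o(kp).$$

*Step 5: the complex case.* View $\Lambda$ as a real lattice of rank $2k$ in $\mathbb Z^{2p}$. Write $\Delta_{\mathbb R}$ for real Gram determinants, so that $\Delta_{\mathbb R}=\Delta^2$ on complex lattices. If $\Gamma$ is a real sublattice of corank $j$, then $\Gamma\cap i\Gamma$ and $\Gamma+i\Gamma$ have complex coranks $j_1,j_2$ with $j_1+j_2=j$. By (G2),
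$$\frac{\Delta_{\mathbb R}(\Lambda)}{\Delta_{\mathbb R}(\Gamma)}\le\frac{\Delta(\Lambda)}{\Delta(\Gamma\cap i\Gamma)}\cdot\frac{\Delta(\Lambda)}{\Delta(\Gamma+i\Gamma)}\le\Big(\frac{Cp}{j_1}\Big)^{j_1}\Big(\frac{Cp}{j_2}\Big)^{j_2}\le\Big(\frac{2Cp}j\Big)^j .$$
So $\Lambda$ is $C$-balanced as a real lattice. Apply the real case with $\eta/4$, and replace each subspace $V$ by $V\cap iV$. ∎

## 5. Bounding the Diagonal of Every Basis

Let $T\subseteq\{1,\dots,n\}$ have size $p$. Project the columns of $A$ in $T$ onto the orthogonal complement of the other columns. Express them in an orthonormal basis that depends only on those other columns. The result $G_T$ is a standard Gaussian $(\nu+p)$-by-$p$ matrix, and the Schur complement formula gives
$$(W^{-1})_{TT}=(G_T^*G_T)^{-1}.$$
Let $\Pi_V$ denote the orthogonal projector onto $V$. The following auxiliary lemma contains all the probability that Theorem 1 requires.

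**Lemma 7.** *Fix $0<\varepsilon\le1$. With high probability, the following hold for every $T$, with $p=|T|$, and every subspace $V\subseteq\mathbb F^T$ of dimension $k\ge1$.*

*(i) $\|G_T\Pi_V\|_F^2\le34\,p\rho_k$.*

*(ii) If $V$ is spanned by a $200$-balanced lattice in $\mathbb O^T$, then $\|G_T\Pi_V\|_F^2<(1+\varepsilon)^2p\rho_k$.*

*Proof.* Let $\eta=\varepsilon^2/16$, and fix $T$ and $k\le p$. For a fixed subspace $V'$ of dimension at most $(1+\eta)k$, the variable $\|G_T\Pi_{V'}\|_F^2$ has law $X_d$ with
$$d\le(1+\eta)k(\nu+p)\le(1+\eta)p(\nu+k).$$
Chernoff's inequality, the homogeneity of $h$, and (2) give, for $s\ge1$,
$$\Pr\big(\|G_T\Pi_{V'}\|_F^2\ge s(1+\eta)p\rho_k\big)\le n^{-p}\exp\big(-\tfrac\beta2(s-1-\log s)p\rho_k\big). \tag{6}$$

The unit ball of $\mathbb F^{p\times k}$ in the spectral norm has a $\delta$-net of size at most $(3/\delta)^{\beta pk}$. The maximum of $\|G_TE\|_F$ over the ball is at most $(1-\delta)^{-1}$ times its maximum over the net. Also, $\|G_TE\|_F\le\|G_T\Pi_{\operatorname{range}E}\|_F$ on the ball. Applying (6) to the net with $\delta=1/2$ and $s=8$ proves (i) for this $T$ and $k$, with failure probability at most $n^{-p}e^{-\eta p\rho_k}$.

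For (ii), take $s=1+\varepsilon$, so that the right side of (6) is at most $n^{-p}e^{-2\eta p\rho_k}$. Let $k_0$ be given by Lemma 6 with $C=200$.

- If $k\ge k_0$, apply (6) to the family from Lemma 6. It has at most $e^{\eta kp}\le e^{\eta p\rho_k}$ members, and enlarging $V$ can only increase $\|G_T\Pi_V\|_F$.
- If $k<k_0$, use the net with $\delta=\eta$. For large $n$ it has at most $e^{\eta p\rho_k}$ members, because $\rho_k\ge\log n$.

Since $(1+\eta)(1-\eta)^{-2}\le1+\varepsilon$, in both cases (ii) fails with probability at most $n^{-p}e^{-\eta p\rho_k}$. Summing over $T$ and $k$ bounds the total failure probability by $2\sum_{p\ge1}p\,n^{-\eta p}=o(1)$. ∎

*Proof of Theorem 1.* Assume the conclusions of Lemma 7, and let $\gamma_t=(1+\varepsilon)^2\rho_t$. Since $\varepsilon$ is arbitrary, by (1) it suffices to prove
$$D(\Lambda)\le\gamma_1\cdots\gamma_{\operatorname{rank}\Lambda}$$
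for every $\Lambda\subseteq\mathbb O^n$.

Suppose not. Choose $\Lambda$, over all ranks, to maximize the ratio of the two sides. A maximizer exists because $D(\Lambda)\le\|W\|^{\operatorname{rank}\Lambda}/\Delta(\Lambda)$ and only finitely many sublattices have $\Delta$ below a given bound. It is primitive and has rank $k\ge1$. Let $V$ be its span. Let $T$ be the set of coordinates that do not vanish identically on $V$, and put $p=|T|$. We regard $V$ as a subspace of $\mathbb F^T$.

Let $\Gamma\subset\Lambda$ have corank $j\ge1$. Choose an orthonormal basis $E=[E_1\ E_2]$ of $V$ in which $E_1$ spans $\Gamma$. Put
$$S=\big(E^*(G_T^*G_T)^{-1}E\big)^{-1}.$$
This matrix is a Schur complement of $G_T^*G_T$ in a rotated basis, so $S\preceq E^*G_T^*G_TE$. Maximality of $\Lambda$ and Jacobi's identity $\det((S^{-1})_{11})=\det S_{22}/\det S$ give
$$\prod_{t=k-j+1}^k\gamma_t\le\frac{D(\Lambda)}{D(\Gamma)}=\det S_{22}\,\frac{\Delta(\Gamma)}{\Delta(\Lambda)}\le\Big(\frac{\|G_TE_2\|_F^2}{j}\Big)^j\frac{\Delta(\Gamma)}{\Delta(\Lambda)}. \tag{7}$$
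We use this inequality twice.

First, (3) gives $\rho_t\ge(t/k)\rho_k/2$ for $t\le k$. The geometric mean of the $j$ largest ratios $t/k$ is at least $(k!)^{1/k}/k\ge1/e$. So the left side of (7) is at least $(\rho_k/2e)^j$. By Lemma 7(i),
$$\Delta(\Lambda)/\Delta(\Gamma)\le(68e\,p/j)^j .$$
Thus $\Lambda$ is $200$-balanced.

Second, for $i\in T$ take $\Gamma=\{z\in\Lambda:z_i=0\}$. It has corank one, and $E_2=v_i/\|v_i\|$, where $v_i$ is the $i$th column of $\Pi_V$. Let $z$ complete a basis of $\Gamma$ to a basis of $\Lambda$. Then
$$\Delta(\Lambda)/\Delta(\Gamma)=|z_i|^2/\|v_i\|^2\ge1/\|v_i\|^2 .$$
Now (7) gives $\gamma_k\le\|G_Tv_i\|^2$. Summing over $i\in T$ yields $p\gamma_k\le\|G_T\Pi_V\|_F^2$, which contradicts Lemma 7(ii). ∎

## 6. Analysis of the V-BLAST Diagonal

We need two lower bounds. The first controls the smallest diagonal element. Its proof is independent of the rest of the paper and appears in Appendix A.

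**Lemma 8.** *For fixed $\varepsilon>0$, the V-BLAST permutation satisfies $\min_t r_t(AP)^2\ge(1-\varepsilon)\rho_1$ w.h.p.*

The second says that no permutation has many unusually small elements. Given a permutation, put
$$d_t=\nu+t,\qquad\delta_t=\max\big(0,\log(d_t/r_t^2)\big),\qquad g(\delta)=e^{-\delta}-1+\delta .$$

**Lemma 9.** *With high probability, all permutations and all $k$ satisfy*
$$\sum_{t\le k}d_t\,g(\delta_t)\le4kL. \tag{8}$$
*Those permutations with $\min_t r_t^2\ge\rho_1/2$ also satisfy*
$$\sum_{t\le k}g(\delta_t)\le12L\log\Big(1+\frac k{\nu+L}\Big). \tag{9}$$

*Proof.* Fix the last $k$ columns and their order. The variables $I_t=d_tg(\delta_t)$, $t\le k$, are independent. Each equals $h(d_t,r_t^2)$ when $r_t^2<d_t$, and zero otherwise. Hence $\Pr(I_t\ge u)\le e^{-\beta u/2}$ and $\mathbb Ee^{\beta I_t/4}\le2$. So (8) fails with probability at most $2^kn^{-2k}$. A union bound over the at most $n^k$ choices, and then over $k$, proves (8).

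Under the extra hypothesis, $I_t>0$ implies $d_t\ge L/2$. Thus $g(\delta_t)\le3I_t/(d_t+L)$. Summation by parts and (8) bound the left side of (9) by $12L\sum_{t\le k}1/(d_t+L)$, which gives (9). ∎

*Proof of Theorem 2.* Part (a) follows from Lemma 8 and the case $k=1$ of Theorem 1. For the other parts, by Theorem 1 it suffices to compare $D_k(AP)$ with $\rho_1\cdots\rho_k$.

If $k\le L/K$, then (3) gives $\rho_k\le(1+K^{-1/2})^2\rho_1$, and Lemma 8 proves (b).

Suppose that $\nu+k\ge KL$. By (3),
$$\sum_{t\le k}\log\frac{\rho_t}{d_t}\le\sum_{t\le k}\sqrt{\frac{2L}{d_t}}\le2k\sqrt{\frac{2L}{\nu+k}}. \tag{10}$$
For $0<\eta\le1$, convexity of $g$ and $g(\eta)\ge\eta^2/3$ give $\delta\le\eta+3g(\delta)/\eta$. By (9),
$$\sum_{t\le k}\log\frac{d_t}{r_t^2}\le\eta k+\frac{36L}\eta\log\Big(1+\frac k{\nu+L}\Big).$$
Either $\nu$ or $k$ is at least $KL/2$. In both cases the last term, divided by $k$, tends to zero as $K\to\infty$. Choosing $\eta$ small and then $K$ large proves (b).

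For (c), apply (b) with $\varepsilon=1/2$, so that $K$ is absolute. In the remaining range $\nu+k<KL$, (3) gives $\rho_k\le2(K+1)\rho_1$, and Lemma 8 completes the proof. ∎

## 7. Consequences for Integer Least-Squares Solvers

### 7.1. The Babai Point

Given the basis, the Babai point is correct with probability
$$\prod_tf(r_t/\sigma)^\beta,\qquad f(u)=\Pr\big(|N(0,1)|\le\sqrt\beta\,u/2\big);$$
see [15]. We have $1-f(u)\le e^{-\beta u^2/8}$, and $1-f(u)=e^{-(1+o(1))\beta u^2/8}$ as $u\to\infty$.

*Proof of Theorem 3.* Let $n_0=\min(\rho_1,n)$, which tends to infinity.

Suppose that $\sigma^2\ge(1+\varepsilon)\sigma_*^2$. Take $k=\lfloor\eta n_0\rfloor$ for a small fixed $\eta>0$. By Theorem 1 and (3), w.h.p. every basis has $D_k^{1/k}\le(1+\varepsilon/2)\rho_1$. The function $v\mapsto f(e^v)$ is log-concave, because $\log|N(0,1)|$ has a log-concave density. By Jensen's inequality, the success probability of every basis is at most
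$$f\big(D_k^{1/(2k)}/\sigma\big)^k\le\exp\Big(-k\,n_0^{-(1+\varepsilon/2)/(1+\varepsilon)+o(1)}\Big)=o(1).$$

Suppose now that $\sigma^2\le(1-\varepsilon)\sigma_*^2$. The failure probability of V-BLAST is at most
$$2\sum_tn_0^{-r_t^2/((1-\varepsilon)\rho_1)} .$$
By Lemma 8, w.h.p. each term is at most $n_0^{-1-\varepsilon/2}$. This settles the case $n_0=n$, so assume $n_0=\rho_1$.

The terms with $t\le16\rho_1$ sum to $o(1)$. The terms with $t>16\rho_1$ and $r_t^2\ge\sqrt{t\rho_1}$ sum to at most $\sum_{t>16\rho_1}\rho_1^{-\sqrt{t/\rho_1}}=o(1)$.

Every remaining index lies in an interval $(2^i\rho_1,2^{i+1}\rho_1]$ with $4\le i\le\log_2n$. It has $\delta_t\ge(i/2)\log2$, and hence $d_tg(\delta_t)\ge2^i\rho_1\,i/11$. By (8), this interval contains at most $88L/i$ such indices. Their total number is $O(L\log L)=O(\rho_1\log\rho_1)$, so their terms also sum to $o(1)$. ∎

### 7.2. The Schnorr–Euchner Search

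A node at depth $k$ assigns integers to the last $k$ unknowns. Its *partial residual* is the norm of the last $k$ entries of the residual of the triangular system. The unpruned search visits every node whose partial residual is below the optimal residual. It first finds the Babai point. From then on it expands only nodes whose partial residual is at most the residual of that point, and it rejects one child of each.

*Proof of Theorem 4.* We first check that w.h.p. the optimal residual is $\|\xi\|=(1+o(1))\sigma\sqrt n$. A competing solution gives a nonzero integer vector $z$ with $\|\xi-Az\|\le\|\xi\|$. Since $\|A^{-1}\|\le n$ w.h.p. [16], we may assume $s=\|z\|^2\le n^4$. For fixed $z$, this event has probability at most
$$\mathbb Ee^{-\|Az\|^2/(8\sigma^2)}=\big(1+s/(4\sigma^2)\big)^{-n/2}.$$
The number of $z$ with $\|z\|^2=s$ is at most $(2n+1)^s$. By a volume argument it is also at most $(O(1+s/n))^{n/2}$. Using the first count for $s\le\sqrt n$ and the second otherwise, the union bound is $o(1)$.

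For the lower bound, take $k=\lfloor\sqrt{\pi/2}\,\sigma\sqrt n\rfloor$. The basis is independent of $\xi$, so the last $k$ entries of $Q^T\xi$ have norm $o(\sqrt n)$ w.h.p. Consider the lattice generated by the trailing $k$-by-$k$ block of $R$. Each of its points within a radius $\tau=(1-o(1))\sigma\sqrt n$ of the origin gives a visited node.

By Theorem 1 and (10), this lattice has covolume at most $e^{o(k)}\sqrt{k!}$. By averaging, some translate of the ball of radius $\tau/2$ contains at least its volume divided by the covolume in lattice points. Subtracting one of these points from all of them gives at least
$$\frac{\pi^{k/2}(\tau/2)^k}{(k/2)!\;e^{o(k)}\sqrt{k!}}=e^{o(k)}\Big(\frac{\pi e^2\tau^2}{2k^2}\Big)^{k/2}=e^{(1-o(1))k}$$
points within radius $\tau$. Since $\sqrt{\pi/2}>1.25$, the lower bound follows.

For the upper bound, Theorem 3 shows that w.h.p. the Babai point of V-BLAST has residual $\|\xi\|$. Summing over one unknown at a time and using (G3), the number of expanded nodes at any depth is at most
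$$e^{\lambda\|\xi\|^2}\prod_{t\le n}\theta(\lambda r_t^2)$$
for every $\lambda>0$. Take $\lambda=4/(3\sigma\sqrt n)$.

By (9), all but $O(L^2)$ indices have $r_t^2\ge0.99t$. By Lemma 8, the exceptional indices contribute $O(L^3)$ to the logarithm of the product. The others contribute at most $(0.99\lambda)^{-1}\int_0^\infty\log\theta(u)\,du$. By (G3),
$$\int_0^\infty\log\theta(u)\,du=\frac\pi2+\int_\pi^\infty\Big(1+\frac{\pi^2}{u^2}\Big)\log\theta(u)\,du\le\frac\pi2+4\sum_{j\ge1}\frac{e^{-\pi j^2}}{j^2}<1.75 .$$
The logarithm of the total number of nodes is therefore at most $(2.66+o(1))\sigma\sqrt n$. ∎

## 8. Randomly Rotated Matrices

Here concentration on the orthogonal or unitary group replaces Lemma 7. A $1$-Lipschitz function on $SO(n)$ or $U(n)$, in the Frobenius metric, deviates from its mean by more than $u$ with probability at most $2e^{-cnu^2}$, where $c>0$ is absolute [17]. We may take $\Sigma$ diagonal. In the real case we may then take $O\in SO(n)$, since changing the sign of a row of $O$ does not change $W$.

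*Proof of Theorem 5.* For a subspace $V$ with orthonormal basis $E$, let $F(V)=-\log\det(E^*W^{-1}E)$. If $\Lambda$ spans $V$, then $D(\Lambda)=e^{F(V)}/\Delta(\Lambda)$. Adding one dimension to $V$ increases $F$ by an amount in $[0,\log\kappa]$.

The mean of $F(V)$ depends only on $k=\dim V$; call it $F_k$. As a function of $O$, $F(V)$ is $2\kappa\sqrt n$-Lipschitz. For fixed $\eta>0$ we therefore have $|F(V)-F_k|\le\eta n$, except with probability $e^{-\Omega(n^2)}$.

Let $C=e\kappa^{1/\eta}$. By Lemma 6, the $C$-balanced lattices of rank at least $\eta n$ are covered by $e^{o(n^2)}$ subspaces, with an excess dimension of at most $\eta n$. With high probability, the concentration bound holds for all these subspaces and for the spans of the last $k$ coordinates, $1\le k\le n$.

Let $\Lambda$ be as in (1), with span $V$. We may assume $D(\Lambda)\ge D_k(A)\ge1$, so $\Delta(\Lambda)\le\kappa^n$. Choose $\Lambda_0\subseteq\Lambda$ to minimize $\Delta(\Lambda_0)C^{-\operatorname{rank}\Lambda_0}$. Then $\Lambda_0$ is $C$-balanced. Its corank $j$ satisfies $C^j\le\kappa^n$, so $j\le\eta n$.

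If $\Lambda_0$ has rank below $\eta n$, then $\log D(\Lambda)\le2\eta n\log\kappa$. Otherwise it lies in a covering subspace $V'$ with $|\dim V'-k|\le\eta n$, and
$$\log D(\Lambda)\le F(V')+\eta n\log\kappa\le\log D_k(A)+2\eta n(1+\log\kappa).$$
Since $\eta$ is arbitrary, the first inequality follows.

For the second, let $a_t=F_t-F_{t-1}=\mathbb E\log r_t(A)^2\in[0,\log\kappa]$. This sequence is nondecreasing, because the columns are exchangeable and the distance to a span grows when the span shrinks. Let $B_k=\log D_k(AZ)-F_k$. We have shown that $B_k\le o(n)$ uniformly in $Z$ and $k$, and $B_n=0$. Convexity of the exponential and summation by parts give
$$\sum_tr_t(AZ)^2\ge\sum_te^{a_t}-\sum_{k<n}(e^{a_{k+1}}-e^{a_k})B_k\ge\sum_te^{a_t}-o(n).$$
Each $r_t(A)^2$ is monotone and homogeneous in $W$, so its logarithm is $2\kappa$-Lipschitz in $O$. By concentration, $\sum_tr_t(A)^2=\sum_te^{a_t}+o(n)$ w.h.p. This sum is at least $n$, which completes the proof. ∎

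## 9. Conclusions

V-BLAST is usually chosen because a finite constellation rules out general unimodular transformations. For large Gaussian matrices it is also a sound choice when all of them are allowed. It attains the best Babai threshold to leading order, and in the real square case its search exponent is within a constant factor of the best. Fast algorithms for V-BLAST therefore compete, on these measures, with reductions of unlimited cost.

Our results are asymptotic, and their error terms decay slowly. They make no claim about systems with a few antennas. They also leave a constant factor per diagonal element undetermined when $k\asymp\log n$ and $m-n=O(\log n)$. Is the best basis in that range still asymptotically matched by a permutation, and if so, is that permutation V-BLAST?

## Appendix A. Proof of Lemma 8

Fix $0<\varepsilon\le1$. By the max-min property of V-BLAST, it suffices to find some permutation with $\min_tr_t^2\ge\rho_1/(1+\varepsilon)^3$. Put $d=\nu+1$ and $x_0=\rho_1/(1+\varepsilon)$. Implied constants may depend on $\varepsilon$.

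If $x_0\le d$, then $d\ge L/2$. Chernoff's inequality shows that w.h.p. $r_t(A)^2\ge(\nu+t)/(1+\varepsilon)$ for all $t$, so the identity permutation works. Assume from now on that $x_0>d$. Then (2) gives
$$x_0=\Theta(L),\qquad h(d,x_0)\le(1-\varepsilon^2/8)L. \tag{11}$$
Let $y=(1+\varepsilon)/x_0$ and $s=\lceil L^2\rceil$.

*Step 1: a sufficient event.* Let $l_1,\dots,l_n$ be vectors with Gram matrix $W^{-1}$. By (1), if columns are placed from last to first in the order $j_1,j_2,\dots$, then $1/r_t$ is the distance from $l_{j_t}$ to the span of its predecessors. Let $\mathcal G$ be the event that some $B\subseteq\{1,\dots,n-s\}$ satisfies
$$\|l_j\|^2\le(1+\varepsilon)y\quad(j\in B),\qquad\operatorname{dist}(l_i,\operatorname{span}l_B)^2\le y\quad(i>n-s).$$
On $\mathcal G$, place $B$ first, and then the other indices in decreasing order. The columns in $B$ and the last $s$ columns meet the required bound.

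Every other column has at least the predecessors that it has in the identity ordering. With high probability, $r_t(A)^2\ge t/2\ge\rho_1$ for all $t>s$, so these columns meet the bound too. It remains to prove that $\mathcal G$ holds w.h.p.

*Step 2: conditionally independent vectors.* We use a finite version of the representation of inverse Wishart matrices as mixtures; see [18] for the complex case.

Let $W_N$ be the Gram matrix of a standard Gaussian $(N+\nu)$-by-$N$ matrix, and put $\Sigma=W_N^{-1}/N$. Let $G$ be an independent standard Gaussian $N$-by-$n$ matrix, and let $U=G(G^*G)^{-1/2}$. By rotational invariance and the Schur complement formula, $U^*W_N^{-1}U$ has the law of $W^{-1}$. As $N\to\infty$ with $n$ fixed, $G^*G/N\to I$. Hence $G^*\Sigma G$ converges in law to $W^{-1}$.

The event $\mathcal G$ is a closed condition on positive definite Gram matrices. By the portmanteau theorem, we may therefore assume that, given $\Sigma$, the $l_j$ are i.i.d. with law $\mu=N(0,\Sigma)$. All estimates below hold uniformly for sufficiently large $N$.

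*Step 3: the spectrum of $\Sigma$.* Let $w_1\ge w_2\ge\cdots$ be its eigenvalues, and put $\phi(\lambda)=\sum_i\log(1+\lambda w_i)$. For $\nu=0$, the variable $1/w_1$ converges in law to a positive variable [16]. Additional rows only decrease $w_1$. Thus $w_1\le L$ w.h.p.

Form $\Sigma'$ by adding two more Gaussian rows. Interlacing gives
$$\phi(\lambda)\le2\log(1+\lambda w_1)+\log\det(I+\lambda\Sigma').$$
Let $E_k$ be the sum of the $k$-by-$k$ principal minors of $\Sigma'$. Each minor has the law of $N^{-k}/\prod_{t\le k}X_{\nu+2+t}$, with independent factors. Since $\mathbb EX_{j+2}^{-1}\le1/j$, we have $\mathbb EE_k\le\nu!/(k!(\nu+k)!)$. For $x\ge d$, the inequality $\lambda^ke^{-\lambda/x}\le k!\,x^k$ and Stirling's bound give
$$\mathbb E\sup_{\lambda\ge0}e^{-\lambda/x}\det(I+\lambda\Sigma')\le\sum_{k\ge0}\frac{\nu!\,x^k}{(\nu+k)!}\le\nu!\,x^{-\nu}e^x\le ex\,e^{h(d,x)} .$$
By Markov's inequality, for any given $x\ge d$, w.h.p.
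$$\phi(\lambda)\le\lambda/x+h(d,x)+\log(exL)+2\log(1+\lambda L)\quad\text{for all }\lambda\ge0. \tag{12}$$
Let $q=\lceil n^{\varepsilon^2/10}\rceil$. Fix a $\Sigma$ with $w_1\le L$ that satisfies (12) for $x=x_0$ and for $x=q^{1/4}$.

*Step 4: many short vectors.* Let $\lambda$ maximize $\phi(\lambda)-\lambda y$ over $\lambda\ge\sqrt L/y$. The maximum is at least $-\sqrt L$, so (12) with $x=x_0$ forces $\lambda=O(L^2)$. Put $u=\phi'(\lambda)$. Then $u\le y$, with equality unless $\lambda=\sqrt L/y$. Hence $\lambda(y-u)\le\sqrt L$. By (11) and (12),
$$\phi(\lambda)-\lambda u\le(1-\varepsilon^2/8)L+O(\sqrt L).$$

Let $\tilde\Sigma=\Sigma(I+\lambda\Sigma)^{-1}$ and $\tilde\mu=N(0,\tilde\Sigma)$. Under $\tilde\mu$, the variable $\|l\|^2$ has mean $u$ and variance at most $2y/\lambda$. So the set
$$\Omega=\big\{l:\ \big|\|l\|^2-u\big|\le5\sqrt{y/\lambda}\big\}$$
has $\tilde\mu(\Omega)\ge23/25$. On $\Omega$ we have $\|l\|^2\le(1+5L^{-1/4})y\le(1+\varepsilon)y$, and
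$$\frac{d\mu}{d\tilde\mu}(l)=\exp\big(\tfrac\beta2(\lambda\|l\|^2-\phi(\lambda))\big)\ge n^{-1+\varepsilon^2/8-o(1)} .$$

Thus $\mu$ is a mixture that gives weight at least $n^{-1+\varepsilon^2/9}$ to $\mu'=\tilde\mu(\,\cdot\mid\Omega)$. With high probability, at least $q$ of the first $n-s$ vectors come from this component. Let $B$ consist of the first $q$ of them. These vectors are i.i.d. with law $\mu'$, and they satisfy the first condition of $\mathcal G$.

*Step 5: the short vectors nearly span the others.* Let $S=\mathbb E_{\mu'}ll^*$. Cauchy–Schwarz and the Gaussian fourth moment give
$$S\succeq\big(1-\sqrt{6/25}\big)\tilde\Sigma\succeq\frac{\Sigma}{2(1+\lambda L)} .$$
Let $v_i$ be orthogonal eigenvectors of $\Sigma$ with $\|v_i\|^2=w_i$. The vector $q^{-1}\sum_{j\in B}l_jl_j^*S^{-1}v_i$ lies in $\operatorname{span}l_B$ and has mean $v_i$. Its mean squared error is at most
$$\frac{2y}q\,v_i^*S^{-1}v_i=O(L^2/q)\le q^{-1/2}.$$
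For an independent $l\sim\mu$, it follows that
$$\mathbb E\operatorname{dist}(l,\operatorname{span}l_B)^2\le\sum_i\min(w_i,q^{-1/2})\le2q^{-1/2}\phi(q^{1/2})=O(q^{-1/4}),$$
where the last step is (12) with $x=q^{1/4}$. By Markov's inequality, the second condition of $\mathcal G$ fails with probability $O(sq^{-1/4}/y)=o(1)$. ∎
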